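# Eliciting Almost k-wise Dependent Valuations: a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A valuation on $m$ items that displays only up to $k$-wise dependencies (the class $\mathbf{G_k}$) can be elicited with $O(m^k)$ value queries. If it is merely within $\delta$ of $\mathbf{G_k}$, the same queries may leave an error of order $m^k\delta$. In this paper, we determine when this amplification can be avoided.

We consider all classes of valuations that are closed under sums, scaling and elementary operations on items, and we show that only two things can happen. If the dependencies of some order larger than $k$ have a fixed sign, then $O(m^k)$ queries give error $O(\delta)$, independently of $m$. In every other case, the best error achievable with $q$ queries is $\Theta((m/\log q)^{k/2}\delta)$, for $m^{k+1}\le q\le 2^{m/20}$, and demand queries with prices of degree less than $k$ do not help. Under free disposal, the same dichotomy governs the loss of welfare.

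We also answer a question of Conitzer, Sandholm and Santi on strongly super-modular valuations. Adding $O(m\log m)$ queries to theirs, the auctioneer learns such a valuation with at most $1+\varepsilon$ times the error of its best $k$-wise dependent approximation. The factor is $3+\varepsilon$ if the learned function must itself be $k$-wise dependent.

## 1 Introduction

**Background.** Efficient allocation in a combinatorial auction requires exponential communication unless the valuations are restricted [19]. Conitzer, Sandholm and Santi [4] restricted the degree of interdependency between items, obtaining classes $\mathbf{G_k}$ that are easy to elicit for constant $k$. They also studied valuations at distance $\delta$ from $\mathbf{G_k}$, and learned them with error $O(m^k\delta)$. For strongly super-modular valuations and $k=2$, they asked whether the elicitor can guess better.

Later work has clarified the case $k=1$. Chierichetti et al. [3] obtain error $O(\sqrt m\,\delta)$, which they show is optimal for polynomially many queries up to a logarithmic factor. Feige, Feldman and Talgam-Cohen [9] reach this error with $O(m)$ deterministic queries. For sub-modular valuations, Edmonds' greedy construction [8] gives error $O(\delta)$ (see also [9, Proposition 2.12]).

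For larger $k$, general results on misspecified linear models give error $O(m^{k/2}\delta)$ [17], but the accompanying lower bounds [7, 17] concern specially constructed linear spaces. The fragility of welfare guarantees near linear and gross substitutes valuations is studied in [21]. We know of no earlier guarantee of the form $O(\delta)$ for $k\ge2$.

**Motivation.** No bidder is likely to be exactly $k$-wise dependent. The usefulness of the model thus depends on how a small modeling error turns into an error of the auction. The auctioneer often has qualitative knowledge as well, such as free disposal, decreasing marginal values, or complementarity. We ask which knowledge of this kind makes elicitation robust.

**Summary of results.** Our main result, Theorem 10, answers this question for every *hereditary cone* of valuations (see Section 2). The table gives the ratio between the elicitation error and $\delta$ that polynomially many queries achieve in the principal cases.

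| Valuations | Ratio |
|---|---|
| arbitrary, or monotone | $\Theta((m/\log m)^{k/2})$ |
| sub-modular or super-modular, $k\ge2$ | $\Theta((m/\log m)^{k/2})$ |
| dependencies of some order $r>k$ have one sign | $2^{O(k)}$ |
| dependencies of order $k+1$ have one sign | $2^{k\pm O(\log k)}$ |
| strongly super-modular | at most $1+\varepsilon$ ($3+\varepsilon$ with output in $\mathbf{G_k}$) |

One simple elicitor achieves a bounded ratio on every hereditary cone where this is possible. It asks the queries of [4], but around a random endowment instead of the empty bundle. When the dependencies of order $k+1$ have one sign, we also estimate $\delta$ itself with a number of queries that does not depend on $m$.

**Remark.** Our measure of cost is the number of queries, which are answered exactly. We claim polynomial running time only where stated. Errors and welfare losses are additive. Hidden constants may depend on $k$, except in exponents such as $2^{O(k)}$. All proofs are in the Appendix.

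## 2 Almost k-wise dependent valuations

Let $I$ be a set of $m$ items. A *valuation* is a function $v:2^I\to\mathbb R$ with $v(\emptyset)=0$. It has unique *weights* $w(T)$ such that $v(S)=\sum_{T\subseteq S}w(T)$. For $k\ge1$, the linear space $\mathbf{G_k}$ consists of the valuations whose weights vanish for $|T|>k$. We set $\mathbf{G_0}=\{0\}$ and write

$$\|v\|=\max_S|v(S)|,\qquad d(v,\mathbf{G_k})=\min_{g\in\mathbf{G_k}}\|v-g\|,\qquad D_k=\sum_{j=0}^k\binom mj .$$

The elicitor of [4] outputs the function $v_k$ obtained by keeping only the weights with $|T|\le k$.

The dependency between the items of $T$, for a bidder who already owns a disjoint bundle $S$, is

$$\partial_Tv(S)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}v(S\cup U)=\sum_{T\subseteq R\subseteq T\cup S}w(R).$$

**Definition 1** *A valuation is $r$-signed if the numbers $\partial_Tv(S)$ with $|T|=r$ are all non-negative, or all non-positive.*

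These are the higher-order monotonicities of [12]. Monotone valuations are 1-signed, and sub- and super-modular ones are 2-signed. Coverage valuations are $r$-signed for every $r$. So are *strongly super-modular* valuations, i.e., those with non-negative weights.

**Definition 2** *An elicitor has factor $\alpha$ on a class if, for every $v$ in the class, it outputs with probability at least $2/3$ a function $h$ with $\|v-h\|\le\alpha\, d(v,\mathbf{G_k})$.*

Our elicitors output $h\in\mathbf{G_k}$, except in the first part of Theorem 6. Our lower bounds allow arbitrary $h$ and adaptive, randomized queries.

**Definition 3** *A non-empty class $\mathbf C$ of valuations on finite sets of items is a hereditary cone if it is closed under:*

- *non-negative linear combinations;*
- *renaming items, withdrawing an item, and adding an item that affects no value;*
- *endowing the bidder with an item $a$, i.e., passing to $S\mapsto v(S\cup a)-v(a)$ on $I\setminus a$.*

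*It is signed above $k$ if, for some $r>k$, all its members are $r$-signed.*

We denote by $\mathbf C_m$ the members of $\mathbf C$ on $m$ given items. The monotone, sub-modular, super-modular, coverage and strongly super-modular valuations form hereditary cones, and so do their intersections.

## 3 Expressive power of $\mathbf{G_k}$ on signed valuations

Let $v^{\le k}$ be the least-squares approximation of $v$, over all bundles, by a polynomial of degree at most $k$ in the item indicators [14]. It may have a constant term. A small mean square error normally says little about the worst bundle. One sign condition changes this.

**Theorem 1** *If $v$ is $(k+1)$-signed, then $\|v-v^{\le k}\|\le(k+1)2^{k+1}d(v,\mathbf{G_k})$.*

The same argument lets the auctioneer measure how well $\mathbf{G_k}$ fits a bidder before eliciting anything else. Assign each item independently and uniformly to one of $k+1$ lots $A_1,\dots,A_{k+1}$. With $2^{k+1}$ queries, compute the dependency between the lots:

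$$X=\Big|\sum_{U\subseteq\{1,\dots,k+1\}}(-1)^{|U|}\,v\Big(\bigcup_{j\in U}A_j\Big)\Big| .$$

**Theorem 2** *Let $v$ be $(k+1)$-signed, and let $\kappa=(k+1)^{k+1}/(2^kk!)$. For every choice of lots,*

$$2^{-k-1}X\le d(v,\mathbf{G_k})\le2\kappa\,\mathbb E X .$$

*Hence $2^{O(k)}$ value queries estimate $d(v,\mathbf{G_k})$ within a factor $2^{O(k)}$, with probability at least $2/3$.*

For $k=1$, this is essentially the analysis of a random set in sub-modular maximization [10]. It is also related to the Kalton–Roberts theorem on nearly additive functions [16].

## 4 Learning signed valuations

Sign conditions do not make $v_k$ accurate. A bidder who values every non-empty bundle at 1 has a coverage valuation within 1 of $\mathbf{G_2}$, yet $v_2(I)=m-\binom m2$. The reason is that dependencies near the empty bundle are atypical.

We therefore draw a uniformly random bundle $Q$, and ask for the $D_k$ bundles that differ from $Q$ in at most $k$ items. A unique multilinear polynomial $P$ of degree at most $k$ fits the answers. The *random endowment elicitor* outputs $P-P(\emptyset)$. It runs in polynomial time, and asks only one query more than the dimension of $\mathbf{G_k}$.

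**Theorem 3** *Let $v$ be $r$-signed, with $r>k$.*

*(a) The output $h$ of the random endowment elicitor satisfies $\mathbb E\|v-h\|\le C_r\,d(v,\mathbf{G_k})$, where $C_r$ depends only on $r$.*

*(b) With $D_{r-1}$ non-adaptive value queries, $C_r$ can be replaced by $1+4\cdot64^k$.*

An exponential dependence on $k$ is unavoidable, and for $r=k+1$ we can identify its base.

**Theorem 4** *On $(k+1)$-signed valuations, factor $(k+1)2^{k+2}+1$ is achievable in polynomial time. Every elicitor asking $2^{o(m)}$ value queries has factor at least $2^{k-2}-o(1)$.*

## 5 Learning strongly super-modular valuations

We now turn to the question raised in [4]. First, we determine the exact quality of the guess proposed there.

**Theorem 5** *Let $\Lambda_k=2^k\left(1+\cos\frac{\pi}{2k+2}\right)^{k+1}$. Every strongly super-modular $v$ satisfies $\|v-v_k\|\le\Lambda_k\,d(v,\mathbf{G_k})$. No smaller constant works for all $m$.*

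Thus $v_2$ has factor $\Lambda_2\approx25.99$, rather than a factor growing as $m^2$. A much better guess is possible, with a factor that does not depend on $k$ either.

**Theorem 6** *Fix $k$ and $0<\varepsilon<1$. Given a strongly super-modular $v$, a polynomial-time elicitor asking $D_k+O_{k,\varepsilon}(m\log m)$ value queries outputs, with probability at least $1-2^{-m}$, an explicit function $h$ such that*

$$\|v-h\|\le(1+\varepsilon)\,d(v,\mathbf{G_k}).$$

*Without further queries, one obtains $h'\in\mathbf{G_k}$ with $\|v-h'\|\le(3+2\varepsilon)\,d(v,\mathbf{G_k})$.*

For $k\ge2$, the additional queries are a vanishing fraction of the total.

The proof uses three known tools: Chebyshev polynomials, as in approximate inclusion–exclusion [18]; sampling of weights, as in the sketching of coverage functions [1]; and access to sums of weights through value queries [2]. Computing the sketch of [1] from value queries is listed as open in [11], and the sets of large cardinality are the ones we cannot sample. Our point is that their total weight is at most $(2+\varepsilon)\,d(v,\mathbf{G_k})$, so they need not be identified.

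## 6 Learning without a sign

The classes not covered by Theorem 3 share a geometric property.

**Proposition 1** *If a hereditary cone $\mathbf C$ is not signed above $k$, then for every $m$ the space $\mathbf{G_k}$ meets the interior of $\mathbf C_m$ in the space of all valuations.*

Near such a point, membership in $\mathbf C$ gives the elicitor no information. It remains to find the best factor for unrestricted valuations. In this section and the next two, $m$ is sufficiently large in terms of $k$, and

$$m^{k+1}\le q\le2^{m/20}.$$

**Theorem 7** *Ask for $q$ independent uniformly random bundles, and output a member of $\mathbf{G_k}$ minimizing the largest error on them. This elicitor has factor $O((m/\log q)^{k/2})$ on all valuations.*

For $k=1$, the underlying estimate on random polytopes is due to [13].

The matching lower bound tolerates stronger queries. A *low-degree demand query* names prices $p\in\mathbf{G_{k-1}}$, and receives a bundle maximizing $v-p$, with ties broken in a fixed order. For $k\ge2$, this includes the usual queries with item prices.

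**Theorem 8** *Let $\mathbf C$ be a hereditary cone that is not signed above $k$. Every elicitor asking $q$ value or low-degree demand queries has factor $\Omega((m/\log q)^{k/2})$ on $\mathbf C_m$.*

Hiding a function behind a random signing of the items is a standard device [3, 10, 21]. So is reducing a demand query to a short list of candidate bundles (see [6]).

## 7 Allocation with almost $\mathbf{G_k}$ valuations

An auctioneer needs only a good allocation, which might be easier to find than a good approximation of each valuation. The next theorem shows that, in the worst case, it is not. Given bidders $v_1,v_2,\dots$, let $\Delta=\sum_id(v_i,\mathbf{G_k})$. The *loss* of an allocation is the optimal welfare minus its welfare.

**Theorem 9** *Let the valuations belong to a hereditary cone $\mathbf C$.*

*(a) If $\mathbf C$ is signed above $k$, then $D_k$ value queries per bidder give expected loss $O(\Delta)$, with a constant depending only on $\mathbf C$ and $k$.*

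*(b) In any case, $q$ value queries per bidder give loss $O((m/\log q)^{k/2}\Delta)$ with probability at least $2/3$.*

*(c) Suppose that $\mathbf C$ consists of monotone valuations and is not signed above $k$. For every algorithm asking $q$ value or low-degree demand queries per bidder, there is a three-bidder instance with $\Delta\le1$ on which the loss is $\Omega((m/\log q)^{k/2})$ with probability at least $9/10$.*

## 8 The dichotomy

Theorems 3, 7, 8 and 9 together give the classification.

**Theorem 10** *Let $\mathbf C$ be a hereditary cone, and let $k\ge1$.*

- *If $\mathbf C$ is signed above $k$, then $D_k$ non-adaptive value queries achieve a factor independent of $m$, and polynomially many achieve factor $2^{O(k)}$.*
- *Otherwise, the best factor achievable with $q$ queries is $\Theta((m/\log q)^{k/2})$, with or without low-degree demand queries.*

*For classes of monotone valuations and at least three bidders, the same alternative holds for the loss of welfare, measured in units of $\Delta$.*

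We do not know whether the constants in Theorem 6 are optimal, or whether Theorem 3 can be derandomized. Classes that are not closed under sums, such as gross substitutes, lie outside the classification.

## References

1. A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden, "Sketching Valuation Functions", *Proc. SODA*, 2012.
2. D. Chakrabarty, Z. Huang, "Testing Coverage Functions", *Proc. ICALP*, 2012.
3. F. Chierichetti, A. Das, A. Dasgupta, R. Kumar, "Approximate Modularity", *Proc. FOCS*, 2015.
4. V. Conitzer, T. Sandholm, P. Santi, "Combinatorial Auctions with k-wise Dependent Valuations", extended abstract; see also *Proc. AAAI*, 2005.
5. H.B. Curry, I.J. Schoenberg, "On Pólya Frequency Functions IV", *J. Analyse Math.*, Vol. 17, 1966.
6. S. Dobzinski, H. Fu, R. Kleinberg, "On the Complexity of Computing an Equilibrium in Combinatorial Auctions", *Proc. SODA*, 2015.
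7. S. Du, S. Kakade, R. Wang, L. Yang, "Is a Good Representation Sufficient for Sample Efficient Reinforcement Learning?", *Proc. ICLR*, 2020.
8. J. Edmonds, "Submodular Functions, Matroids, and Certain Polyhedra", in *Combinatorial Structures and Their Applications*, 1970.
9. U. Feige, M. Feldman, I. Talgam-Cohen, "Approximate Modularity Revisited", *Proc. STOC*, 2017; arXiv:1612.02034.
10. U. Feige, V. Mirrokni, J. Vondrák, "Maximizing Non-monotone Submodular Functions", *SIAM J. Computing*, Vol. 40, 2011.
11. V. Feldman, P. Kothari, "Learning Coverage Functions and Private Release of Marginals", *Proc. COLT*, 2014.
12. S. Foldes, P.L. Hammer, "Submodularity, Supermodularity, and Higher-Order Monotonicities of Pseudo-Boolean Functions", *Math. of Operations Research*, Vol. 30, 2005.
13. A. Giannopoulos, M. Hartzoulaki, "Random Spaces Generated by Vertices of the Cube", *Discrete Comput. Geom.*, Vol. 28, 2002.
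14. P.L. Hammer, R. Holzman, "Approximations of Pseudo-Boolean Functions; Applications to Game Theory", *Z. Operations Research*, Vol. 36, 1992.
15. D. Haussler, E. Welzl, "ε-nets and Simplex Range Queries", *Discrete Comput. Geom.*, Vol. 2, 1987.
16. N.J. Kalton, J.W. Roberts, "Uniformly Exhaustive Submeasures and Nearly Additive Set Functions", *Trans. AMS*, Vol. 278, 1983.
17. T. Lattimore, C. Szepesvári, G. Weisz, "Learning with Good Feature Representations in Bandits and in RL with a Generative Model", *Proc. ICML*, 2020.
18. N. Linial, N. Nisan, "Approximate Inclusion-Exclusion", *Combinatorica*, Vol. 10, 1990.
19. N. Nisan, I. Segal, "The Communication Requirements of Efficient Allocations and Supporting Prices", *J. Economic Theory*, Vol. 129, 2006.
20. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
21. T. Roughgarden, I. Talgam-Cohen, J. Vondrák, "When Are Welfare Guarantees Robust?", *Proc. APPROX*, 2017.

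## A Appendix

### A.1 Tools

We identify a bundle with its indicator vector, and a set function $f$ with its multilinear extension to $[0,1]^m$. The number $f(x)$ is the expected value of a random bundle with independent marginals $x$, so $|f(x)|\le\|f\|$. The dependency $\partial_Tf$ is the mixed partial derivative.

Throughout, $\mathbf 1$ is the all-ones vector and $\delta=d(v,\mathbf{G_k})$. The Chebyshev polynomial of degree $s$ is $\mathcal T_s$. We use the Hermite–Genocchi formula for divided differences,

$$\varphi[t_0,\dots,t_s]=\frac1{s!}\,\mathbb E\,\varphi^{(s)}\Big(\sum_jz_jt_j\Big),$$

where $z$ is uniform on the probability simplex. The first lemma is classical.

**Lemma 1** *Let $s\ge1$.*

*(a) For $0<\theta<1$, there are distinct $t_0,\dots,t_s\in[0,\theta]$ and reals $\lambda_j$ such that $p(1)=\sum_j\lambda_jp(t_j)$ whenever $\deg p\le s$, and $\sum_j|\lambda_j|=\mathcal T_s(2/\theta-1)\le(4/\theta)^s$.*

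*(b) Every interval of length $L$ contains a symmetric set of $s+1$ points, including its endpoints, such that $|\varphi[t_0,\dots,t_s]|\le\frac12(4/L)^s\max_j|\varphi(t_j)|$ for all $\varphi$.*

*Proof.* Rescale $\mathcal T_s$ to the interval, and take its extremal points. In both parts, the coefficients of the functional alternate in sign as the values of this polynomial do. Their absolute sum is therefore its value at 1 in (a), and its leading coefficient in (b). ∎

The next lemma is where the sign is used. Inequalities between vectors are coordinatewise.

**Lemma 2** *Let $s\ge1$, suppose that $\partial_Tf\ge0$ for all $|T|=s+1$, and put $H=\sum_{|T|=s}\partial_Tf$. Let $P$ be the Taylor polynomial of degree $s$ of $f$ at $z$, and let $\|x-z\|_\infty\le\theta$. Suppose that, for each $t\in[0,1]$, both $z$ and $z+t(x-z)$ lie between points $x^-(t)\le x^+(t)$ of $[0,1]^m$. Then*

$$|f(x)-P(x)|\le\theta^s\int_0^1s(1-t)^{s-1}\big[H(x^+(t))-H(x^-(t))\big]\,dt .$$

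*Proof.* Taylor's formula gives

$$f(x)-P(x)=\int_0^1s(1-t)^{s-1}\sum_{|T|=s}\big[\partial_Tf(z+t(x-z))-\partial_Tf(z)\big]\prod_{i\in T}(x_i-z_i)\,dt .$$

Each $\partial_Tf$ with $|T|=s$ is non-decreasing in every coordinate. So the bracket has absolute value at most $\partial_Tf(x^+(t))-\partial_Tf(x^-(t))$. Now sum over $T$. ∎

Call $g\in\mathbf{G_k}$ *generic*, with gap $\gamma>0$, if for every $p\in\mathbf{G_{k-1}}$ at most $D_{k-1}$ bundles come within $\gamma$ of maximizing $g-p$.

**Lemma 3** *Generic functions are dense in $\mathbf{G_k}$.*

*Proof.* Fix a family $\mathcal F$ of $D_{k-1}+1$ bundles. Let $V_j$ be the space of restrictions to $\mathcal F$ of polynomials of degree at most $j$, constants included. By dimension, $V_{k-1}\ne\mathbb R^{\mathcal F}$. If $V_k=V_{k-1}$, then $V_{k-1}$ is closed under multiplication by each variable, so it contains every function, a contradiction.

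Hence the $g\in\mathbf{G_k}$ with $g|_{\mathcal F}\in V_{k-1}$ form a proper subspace. Take $g$ outside these finitely many subspaces. Take $\gamma$ smaller than the uniform distance from $g|_{\mathcal F}$ to $V_{k-1}$, for every $\mathcal F$. Then $g-p$ is not within $\gamma$ of a constant on any $\mathcal F$. ∎

For the lower bounds, let $q\ge m^{k+1}$, $n=\lfloor m/3\rfloor$ and $\tau=\sqrt{6n\ln q}$. Fix distinct items $a_i,b_i,c_i$ for $i\le n$. For $\xi\in\{\pm1\}^n$, define

$$\ell_\xi(x)=\sum_{i\le n}\xi_i(x_{a_i}-x_{b_i}).$$

**Lemma 4** *Let $u$ and $f_\xi$ be valuations, with $f_\xi(S)=0$ whenever $|\ell_\xi(S)|\le\tau$. Consider a deterministic algorithm asking $q$ queries. Suppose that either*

- *it asks only value queries, or*
- *it asks value and low-degree demand queries, and $u\in Mg+\mathbf{G_{k-1}}$, where $g$ is generic with gap $\gamma$ and $M\gamma>2\max_\xi\|f_\xi\|$.*

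*Let $R$ be any bundle independent of $\xi$. For large $m$ and at least $9/10$ of the vectors $\xi$, the runs on $u$ and $u\pm f_\xi$ coincide, and $f_\xi(R)=0$.*

*Consequently, every randomized elicitor with such queries has error at least $\min_\xi\|f_\xi\|$, with probability more than $1/3$, on one of the valuations $u\pm f_\xi$.*

*Proof.* Run the algorithm on $u$. List $R$ and the bundles whose value is asked. For each demand query $p$, also list the bundles within $M\gamma$ of maximizing $u-p$. These include all maximizers of $u\pm f_\xi-p$. The list has at most $qD_{k-1}+1\le q^2$ members.

By Hoeffding's inequality, a fixed bundle has $|\ell_\xi|>\tau$ with probability at most $2e^{-\tau^2/2n}=2q^{-3}$. So, with probability at least $1-2/q\ge9/10$, the function $f_\xi$ vanishes on the list, and no answer changes.

For such $\xi$, the common output is at distance at least $\|f_\xi\|$ from one of $u\pm f_\xi$. Averaging over $\xi$, the sign and the elicitor's coins gives failure probability at least $9/20$. ∎

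### A.2 Proofs

In the upper bounds for signed valuations, we may replace $v$ by $-v$, and so assume that the relevant dependencies are non-negative.

*Proof (**Proof of Theorem 1**).* The function $v^{\le k}$ is the Fourier expansion of $v$ truncated at degree $k$. This is the Taylor polynomial of $v$ at $\frac12\mathbf1$. Put $\varphi(t)=v(t\mathbf1)$. Then $\sum_{|T|=k}\partial_Tv(t\mathbf1)=\varphi^{(k)}(t)/k!$, and $\varphi^{(k+1)}\ge0$ on $[0,1]$.

Apply Lemma 2 with $s=k$, $\theta=\frac12$ and $x^\pm(t)=\frac{1\pm t}2\mathbf1$. Exchanging the order of integration, we obtain

$$\|v-v^{\le k}\|\le\frac{2^{-k}}{k!}\int_0^1k(1-t)^{k-1}\int_{(1-t)/2}^{(1+t)/2}\varphi^{(k+1)}(y)\,dy\,dt=\frac1{k!}\int_0^1\min(y,1-y)^k\varphi^{(k+1)}(y)\,dy .$$

Let $Z$ be an affine function of a uniform point in a $(k+1)$-dimensional convex body. Suppose that $Z$ has range $[0,1]$ and is symmetric about $\frac12$. By Brunn's concavity theorem, the $k$-th root of its density $\rho$ is concave on $[0,1]$ (for splines, this observation is in [5]). Thus $\rho(\frac12)=\max\rho\ge1$, and $\rho(y)\ge(2\min(y,1-y))^k$. It follows that

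$$\|v-v^{\le k}\|\le\frac{\mathbb E\,\varphi^{(k+1)}(Z)}{2^kk!}.\tag{1}$$

Take the nodes of Lemma 1(b) for $[0,1]$ and $s=k+1$, and let $Z=\sum_jz_jt_j$ with $z$ uniform on the simplex. Since $\varphi$ is within $\delta$ of a polynomial of degree at most $k$,

$$\mathbb E\,\varphi^{(k+1)}(Z)=(k+1)!\,\varphi[t_0,\dots,t_{k+1}]\le(k+1)!\,2^{2k+1}\delta .$$

Substituting in (1) proves the theorem. ∎

*Proof (**Proof of Theorem 2**).* Multiply the sum defining $X$ by $(-1)^{k+1}$. The result is the integral over $[0,1]^{k+1}$ of the mixed derivative of $v(\sum_jt_jA_j)$ in $t_1,\dots,t_{k+1}$. This derivative is a sum of terms $\partial_Tv$ with $|T|=k+1$. So the signed sum is non-negative and equals $X$. It vanishes on $\mathbf{G_k}$ and has $2^{k+1}$ terms, which gives $X\le2^{k+1}\delta$.

A union of $j$ lots has expected value $\varphi(j/(k+1))$. Hence $\mathbb EX$ is the difference of order $k+1$ of $\varphi$ at 0, with step $1/(k+1)$. That is,

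$$\mathbb EX=(k+1)^{-(k+1)}\,\mathbb E\,\varphi^{(k+1)}(Z),$$

where $Z$ is the mean of $k+1$ independent uniform variables in $[0,1]$. By (1), $\|v-v^{\le k}\|\le\kappa\,\mathbb EX$. Subtracting $v^{\le k}(\emptyset)$ gives a member of $\mathbf{G_k}$ and at most doubles the error. So $\delta\le2\kappa\,\mathbb EX$.

The two inequalities imply $\mathbb EX^2\le2^{k+2}\kappa(\mathbb EX)^2$. By Chebyshev's inequality, the mean $\bar X$ of $\lceil12\cdot2^{k+2}\kappa\rceil$ samples is at least $\mathbb EX/2$ with probability at least $2/3$. In that case, $2^{-k-1}\bar X\le\delta\le4\kappa\bar X$. Finally, $\kappa\le(k+1)(e/2)^k$. ∎

*Proof (**Proof of Theorem 3**).* Write $v=g+f$, with $g\in\mathbf{G_k}$ and $\|f\|=\delta$. Let $s=r-1\ge k$ and $\theta=1/16$. The dependencies of order $r$ of $f$ equal those of $v$, so they are non-negative.

Let $P_j$ be the Taylor polynomial of degree $j$ of $v$ at $Q$. It is determined by, and agrees with, the values of $v$ on the bundles within Hamming distance $j$ of $Q$. For $j\ge k$, the difference $P_j-g$ is the Taylor polynomial of $f$.

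Let $B$ be the box with corners $x^-=(1-\theta)Q$ and $x^+=x^-+\theta\mathbf1$. It consists of the points of $[0,1]^m$ within $\ell_\infty$-distance $\theta$ of $Q$. With $H=\sum_{|T|=s}\partial_Tf$, Lemma 2 gives

$$\eta:=\max_B|P_s-g|\le\delta+\theta^s\big[H(x^+)-H(x^-)\big].$$

The function $H$ is multilinear and non-decreasing, and the coordinates of $Q$ are independent. Therefore

$$\mathbb E\big[H(x^+)-H(x^-)\big]=H\big(\tfrac{1+\theta}2\mathbf1\big)-H\big(\tfrac{1-\theta}2\mathbf1\big)\le H\big(\tfrac34\mathbf1\big)-H\big(\tfrac14\mathbf1\big).$$

By the Hermite–Genocchi formula, a divided difference of order $s$ of $t\mapsto f(t\mathbf1)$ is an average of $H(t\mathbf1)$ between its nodes. Lemma 1(b) on $[\frac34,1]$ thus gives $H(\frac34\mathbf1)\le\frac1216^s\delta$. On $[0,\frac14]$, it gives $H(\frac14\mathbf1)\ge-\frac1216^s\delta$. We conclude that

$$\mathbb E\,\eta\le2\delta .$$

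(a) For a bundle $S$, the polynomial $t\mapsto(P_s-g)(Q+t(S-Q))$ has degree at most $s$, and is bounded by $\eta$ on $[0,\theta]$. By equivalence of norms, the absolute sum of its coefficients is at most $c_s\eta$, where $c_s$ depends only on $s$. Its first $k+1$ coefficients add up to $(P_k-g)(S)$. Hence $\|P_k-g\|\le c_s\eta$, and $h=P_k-P_k(\emptyset)$ satisfies $\|v-h\|\le\delta+2c_s\eta$.

(b) Compute $P_s$, and choose $h\in\mathbf{G_k}$ minimizing $\max_B|P_s-h|$. Then $|h-g|\le2\eta$ on $B$. Lemma 1(a), in degree $k$ along the segment from $Q$ to any bundle, gives $\|h-g\|\le2\cdot64^k\eta$. Taking expectations completes both parts. ∎

*Proof (**Proof of Theorem 4**).* For the upper bound, write $v=g+f$ as above. The weights of $f$ on sets of size at most $k$ have absolute value at most $2^k\delta$. So $\|v-v_k\|=\|f-f_k\|\le(1+2^kD_k)\delta$.

Learn $v_k$, and estimate the $D_k$ Fourier coefficients of degree at most $k$ of $v-v_k$ from random bundles. By Hoeffding's inequality, polynomially many samples give all of them within $\delta/(2D_k)$, with probability at least $2/3$. The sample size does not depend on $\delta$. Adding back $v_k$, we obtain $v^{\le k}$ within $\delta/2$. Subtract the value at $\emptyset$, and apply Theorem 1.

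For the lower bound, we may assume $q\ge m^{k+1}$. Put $\eta=\tau/n=o(1)$, and define

$$\sigma(x)=\frac1n\sum_{i\le n}(x_{a_i}+x_{b_i})-1,\qquad\psi(t)=\big(\operatorname{sgn}(t)\max(|t|-\eta,0)\big)^{k+1}.$$

Let $u=\sigma^{k+1}-(-1)^{k+1}$ and $f_\xi=\psi(\ell_\xi/n)$, as functions on bundles.

Suppose that $T$ consists of $k+1$ of the items $a_i,b_i$. Then $\partial_Tu=(k+1)!/n^{k+1}$. Also, $|\partial_Tf_\xi|$ is at most this number, because $\psi^{(k)}$ is $(k+1)!$-Lipschitz. For other sets $T$ of size $k+1$, both dependencies vanish. So $u\pm f_\xi$ is $(k+1)$-signed.

Both $\sigma$ and $\ell_\xi/n$ take values in $[-1,1]$. On this interval, $t^{k+1}$ is within $2^{-k}$ of a polynomial of degree at most $k$, and within $(k+1)\eta$ of $\psi$. After normalizing at $\emptyset$, we get $d(u\pm f_\xi,\mathbf{G_k})\le2^{2-k}+o(1)$. Since $\|f_\xi\|=(1-\eta)^{k+1}$, Lemma 4 finishes the proof. ∎

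In the next two proofs, let $u=v-v_k$, and let $\omega_j\ge0$ be the total weight of the sets of size $j$. Put

$$W=u(I)=\sum_{j>k}\omega_j=\|u\|,\qquad\varphi(t)=u(t\mathbf1)=\sum_{j>k}\omega_jt^j .$$

Since $d(u,\mathbf{G_k})=\delta$, there is a polynomial $p$ of degree at most $k$ with $p(0)=0$ and $|\varphi-p|\le\delta$ on $[0,1]$.

*Proof (**Proof of Theorem 5**).* Let $c=\cos\frac\pi{2k+2}$ and $C(t)=\mathcal T_{k+1}((1+c)t-c)$. This polynomial vanishes at 0, and has leading coefficient $\Lambda_k$. It alternates between $\pm1$ at $k+1$ points of $(0,1]$, the last of which is 1.

Let $L$ be the divided difference at these points together with 0. The absolute sum of its coefficients at the non-zero nodes is $L(C)=\Lambda_k$. Therefore $L(\varphi)=L(\varphi-p)\le\Lambda_k\delta$.

For $j>k$, the number $L(t^j)$ is the sum of all monomials of degree $j-k-1$ in the nodes. It is at least 1, because the nodes are non-negative and include 1. Hence $W\le L(\varphi)\le\Lambda_k\delta$.

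For tightness, let $v(S)=(k+1)!\binom{|S|}{k+1}/m^{k+1}$. Then $v_k=0$, and $\|v\|\to1$ as $m\to\infty$. The function $v(S)-C(|S|/m)/\Lambda_k$ is a polynomial of degree at most $k$ in $|S|$, and vanishes at $\emptyset$. So $\delta\le1/\Lambda_k$. ∎

*Proof (**Proof of Theorem 6**).* We first bound the weight of the large sets. Apply Lemma 1(a) with $s=k$, choosing $\theta$ so close to 1 that $A=\mathcal T_k(2/\theta-1)\le1+\varepsilon/2$. Choose $K>k$, depending only on $k$ and $\varepsilon$, such that

$$(2+\varepsilon)(1-A\theta^K)\ge2+\varepsilon/2 .$$

The functional $L(\psi)=\psi(1)-\sum_i\lambda_i\psi(t_i)$ is the interpolation error at 1. It equals $\psi[t_0,\dots,t_k,1]\prod_i(1-t_i)$. Thus $L(p)=0$, and $L(t^j)\ge0$ for all $j$. Moreover, $L(t^j)\ge1-A\theta^K$ for $j>K$. It follows that

$$(1-A\theta^K)\sum_{j>K}\omega_j\le L(\varphi-p)\le(1+A)\delta,\qquad\text{so}\qquad\sum_{j>K}\omega_j\le(2+\varepsilon)\delta.\tag{2}$$

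The elicitor learns $v_k$ and $W$ with $D_k$ queries. If $W=0$, it outputs $v_k$. Otherwise, consider a random set $T$, with $|T|>k$, drawn with probability $w(T)/W$.

We show how to sample the elements of $T$ in increasing order. Number the items $1,\dots,m$. For $U\subseteq\{1,\dots,i\}$,

$$\pi(U,i):=\Pr\big[T\cap\{1,\dots,i\}=U\big]=\frac{\partial_Uu(\{i+1,\dots,m\})}{W},$$

which costs $2^{|U|}$ queries. Suppose that $U$ has been drawn so far, and let $i_0$ be its last element (or 0 if $U$ is empty). The conditional probability that $T$ has no further element up to $i$ is $\pi(U,i)/\pi(U,i_0)$. This is non-increasing in $i$. So a binary search draws the next element, or finds that there is none.

We stop when $T$ is complete, or when $K+1$ elements have appeared. This takes $O(2^K\log m)$ queries, and determines the function

$$Y_T(S)=\begin{cases}1&\text{if }|T|\le K\text{ and }T\subseteq S,\\ 1/2&\text{if }|T|>K\text{ and }S\ne\emptyset,\\ 0&\text{otherwise.}\end{cases}$$

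Since $u(S)=W\Pr[T\subseteq S]$, inequality (2) gives, for every $S$,

$$|u(S)-W\,\mathbb EY_T(S)|\le\tfrac12\sum_{j>K}\omega_j\le(1+\varepsilon/2)\delta .$$

Let $\bar Y$ be the average of $\lceil4\Lambda_k^2m/\varepsilon^2\rceil$ independent copies of $Y_T$, and output $h=v_k+W\bar Y$. By Hoeffding's inequality and a union bound over bundles, $\|\bar Y-\mathbb EY_T\|\le\varepsilon/(2\Lambda_k)$, except with probability $2^{m+1}e^{-2m}$. This is at most $2^{-m}$, as $m>k\ge1$. By Theorem 5, $W\le\Lambda_k\delta$. So the sampling error is at most $\varepsilon\delta/2$, and $\|v-h\|\le(1+\varepsilon)\delta$.

Finally, let $h'$ be a member of $\mathbf{G_k}$ nearest to $h$. Then $\|h-h'\|\le(2+\varepsilon)\delta$, and so $\|v-h'\|\le(3+2\varepsilon)\delta$. ∎

*Proof (**Proof of Proposition 1**).* Suppose that $\mathbf{G_k}$ misses the interior of $\mathbf C_m$ for some $m$. If this interior is non-empty, separation gives a non-zero linear functional $L$ that vanishes on $\mathbf{G_k}$ and is non-negative on $\mathbf C_m$. If it is empty, there is a non-zero $L$ that vanishes on $\mathbf C_m$.

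Write $L(v)=\sum_{T\ne\emptyset}\beta_Tw(T)$. Choose $T$ minimal under inclusion with $\beta_T\ne0$, and put $r=|T|$.

Take any $v\in\mathbf C$, any set $U$ of $r$ of its items, and any bundle $S$ disjoint from $U$. Endow the bidder with $S$, withdraw the remaining items outside $U$, rename $U$ as $T$, and add worthless items. We obtain $v'\in\mathbf C_m$ whose weights are supported on subsets of $T$, and whose weight on $T$ is $\partial_Uv(S)$. By minimality,

$$L(v')=\beta_T\,\partial_Uv(S).$$

In the first case, this shows that all members of $\mathbf C$ are $r$-signed. Here $r>k$, because $L$ vanishes on $\mathbf{G_k}$. In the second case, all dependencies of order $r$ vanish, and hence so do those of every higher order. Either way, $\mathbf C$ is signed above $k$. ∎

*Proof (**Proof of Theorem 7**).* We use two published facts.

- Under a product distribution on $\{0,1\}^m$ with marginals in $[\frac14,\frac34]$, every polynomial $p$ of degree at most $k$ satisfies $\mathbb Ep^4\le36^k(\mathbb Ep^2)^2$ [20, Chapter 10].
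- For a family of VC dimension at most $D$, a sample of $O((D/\beta)\log(D/\beta))$ independent points meets all members of measure at least $\beta$, with probability at least $2/3$ [15].

Let $\theta=\sqrt{\ln q/((2k+2)m)}\le\frac12$. Fix a non-zero $p\in\mathbf{G_k}$, and a bundle $S$ with $|p(S)|=\|p\|$. By Lemma 1(a), there is $t\in[0,\theta]$ such that $x=\frac{1-t}2\mathbf1+tS$ satisfies $|p(x)|\ge(\theta/4)^k\|p\|$.

Let $\nu$ be the product distribution with marginals $x$, so that $\mathbb E_\nu p^2\ge p(x)^2$. Let $\mathcal A$ be the family of bundles on which $|p|\ge\frac12(\theta/4)^k\|p\|$. The first fact and the Paley–Zygmund inequality give $\nu(\mathcal A)\ge\frac9{16}36^{-k}$.

The density of $\nu$ with respect to the uniform distribution has second moment $(1+t^2)^m\le q^{1/(2k+2)}$. By Cauchy–Schwarz, $\mathcal A$ has uniform measure $\Omega(q^{-1/(2k+2)})$. The same holds for the part of $\mathcal A$ on which $p$ has one suitable sign.

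Such a part is a polynomial threshold set of degree at most $k$, and these sets have VC dimension at most $D_k=O(q^{k/(k+1)})$. The second fact requires $O(q^{(2k+1)/(2k+2)}\log q)\le q$ samples. So, with probability at least $2/3$,

$$\|p\|\le2(4/\theta)^k\max_{S\text{ sampled}}|p(S)|\quad\text{for all }p\in\mathbf{G_k}.\tag{3}$$

Let $g\in\mathbf{G_k}$ be nearest to $v$, and let $h$ be the output. Both are within $\delta$ of $v$ on the sample. Applying (3) to $h-g$ gives $\|v-h\|\le(1+4(4/\theta)^k)\delta$. ∎

*Proof (**Proof of Theorem 8**).* In the stated range of $q$, we have $\tau<n$. Define

$$f_\xi(S)=\begin{cases}(\ell_\xi(S)/\tau)^k&\text{if }|\ell_\xi(S)|>\tau,\\0&\text{otherwise.}\end{cases}$$

This function is within 1 of $(\ell_\xi/\tau)^k\in\mathbf{G_k}$. Both its maximum and its norm equal

$$F=(n/\tau)^k=\Big(\frac n{6\ln q}\Big)^{k/2}.$$

By Proposition 1 and Lemma 3, there is a generic $g\in\mathbf{G_k}$ in the interior of $\mathbf C_m$. For large $M$, all the valuations $Mg\pm f_\xi$ belong to $\mathbf C_m$, and they are within 1 of $\mathbf{G_k}$. By Lemma 4, no factor smaller than $F$ is achievable. ∎

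*Proof (**Proof of Theorem 9**).* An optimal allocation for the learned functions $h_i$ has loss at most $2\sum_i\|v_i-h_i\|$. So (a) follows from Theorem 3. Part (b) follows from (3), using the same sample for all bidders.

For (c), take $f_\xi$ and $F$ from the previous proof. We construct instances with $\Delta\le1$ in which only $v_1$ depends on $\xi$. For a constant $V$, they have the following property:

(∗) The optimal welfare is $V+F$. An allocation giving bidder 1 a bundle $R$ with $f_\xi(R)=0$ has welfare at most $V$.

This suffices. Fix the algorithm's coins, and let $R$ be the bundle it gives to bidder 1 when $f_\xi$ is replaced by 0. By Lemma 4, the loss is at least $F$ for $9/10$ of the vectors $\xi$. Averaging over the coins gives (c).

If $k=1$, take $g$ as in the previous proof, and set $v_1=Mg+f_\xi$, $v_2=Mg$ and $v_3=0$. Since $g$ is additive and monotone, (∗) holds with $V=Mg(I)$.

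Let now $k\ge2$. By Proposition 1, $\mathbf C_1$ and $\mathbf C_2$ have non-empty interior. So $\mathbf C$ contains all additive valuations with non-negative weights. It also contains a two-item valuation $u$ whose pair has weight $w\ne0$. After symmetrizing, $u$ values each item at $\alpha$ and the pair at $2\alpha+w$. Monotonicity gives $\alpha\ge0$ and $\alpha+w\ge0$.

We first build an auxiliary auction $(u_1,u_2,u_3)$.

- If $w<0$, then $u_2$ is the sum of copies of $u$ on the pairs $a_ib_i$, and $u_3=0$.
- If $w>0$, then $u_2$ is the sum of copies on the pairs $a_ic_i$, and $u_3$ is the sum of copies on the pairs $b_ic_i$.
- The valuation $u_1$ is additive. It gives $\alpha+w/2$ to each $a_i$ and $b_i$, gives 1 to each item outside these copies, and gives 0 to the rest.

The welfare decomposes over $i$. Suppose that bidder 1 holds two, one or none of $a_i,b_i$. If $w<0$, the best contributions are respectively $2\alpha+w$, $2\alpha+w/2$ and $2\alpha+w$. If $w>0$, they are $3\alpha+w$, $3\alpha+3w/2$ and $3\alpha+w$. In both cases, the middle one is strictly the largest.

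So, in an optimal allocation, the bundle of bidder 1 is a set $S_y$, with $y\in\{0,1\}^n$. It consists of the items outside the copies, of $b_i$ when $y_i=1$, and of $a_i$ when $y_i=0$. Bidder 2 holds $a_i$ exactly when $y_i=1$. Every $y$ occurs in some optimal allocation.

For $g\in\mathbf{G_k}$, define $(\Phi g)(y)=g(S_{\mathbf0})-g(S_y)$. Since $S_y$ is affine in $y$, this is a $k$-wise dependent valuation on $a_1,\dots,a_n$. Consider the open subset of $\mathbf{G_k}$ on which $g$ is interior to $\mathbf C_m$ and $\Phi g$ is interior to $\mathbf C_n$.

This set is non-empty. Averaging an interior point over all renamings gives an interior point $g_0\in\mathbf{G_k}$ that depends only on cardinality, so $\Phi g_0=0$. Let $e$ be a $k$-wise dependent interior point of $\mathbf C_n$, and let $e'$ be its copy on $b_1,\dots,b_n$. For small $\eta>0$, the function $g_0-\eta e'$ is interior to $\mathbf C_m$, and $\Phi(g_0-\eta e')=\eta e$.

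By Lemma 3, we may choose a generic $g$ in this open set. With $M$ large, and then $M'$ much larger, put

$$v_1=M'u_1+Mg+f_\xi,\qquad v_2=M'u_2+M\Phi g,\qquad v_3=M'u_3 .$$

These valuations belong to $\mathbf C$. The first is within 1 of $\mathbf{G_k}$, and the other two lie in $\mathbf{G_k}$. Lemma 4 applies to bidder 1, because $u_1\in\mathbf{G_{k-1}}$.

We have $g(S_y)+(\Phi g)(y)=g(S_{\mathbf0})$ for all $y$. So every optimal allocation of the auxiliary auction now has welfare $V+f_\xi(S_y)$, for a constant $V$. For large $M'$, every other allocation has welfare below $V$. Finally, some $y$ has $\ell_\xi(S_y)=n$, and hence $f_\xi(S_y)=F$. This proves (∗). ∎
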